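# On ψ-Learning: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

The main theorem of Shen, Tseng, Zhang, and Wong (2003) bounds the excess error of ψ-learning under a margin condition and a bracketing entropy condition. Its proof rests on a general large deviation inequality for empirical processes. This article gives a short proof whose only probabilistic tools are Markov's inequality and the union bound. The set of misclassified points is approximated from inside by an increasing chain. The links of the chain are nonnegative, so their lower tails are sub-Gaussian at every scale. The proof needs no truncation, no concentration inequality for suprema, and no slicing by excess error, and it gives a stronger tail bound with explicit constants. A counterexample shows that one normalization, used in the original proof but omitted from the printed hypothesis, cannot be dropped in general.

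KEY WORDS: Bracketing; Chaining; Classification; Generalization error; Lower tail; Margin condition.

## 1. INTRODUCTION

The method of ψ-learning replaces the hinge loss of the support vector machine by a bounded loss that stays close to the misclassification loss. It was introduced by Shen, Tseng, Zhang, and Wong (2003), hereafter STZW. Their Theorem 1 is an exponential bound for the probability that the excess error reaches a level determined by approximation error and metric entropy.

STZW divide the candidate class according to both excess error and penalty. To each piece they apply theorem 3 of Shen and Wong (1994), after checking its three conditions. Most of the probabilistic work lies inside that theorem.

The proof given here starts from the fact that a poor classifier can be selected only if it makes too *few* training errors. It is therefore enough to count the errors that its brackets already guarantee. Refining the brackets only adds such errors, and a count has a sub-Gaussian lower tail however small its mean. One elementary inequality then controls the whole chain. No result of STZW or of empirical process theory is used.

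Section 2 fixes the notation. Section 3 states the theorem, relates it to earlier work, and gives two examples concerning its hypotheses. Section 4 is a brief discussion, and the Appendix contains the complete proof.

## 2. ψ-LEARNING

### 2.1 Framework

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in S\times\{-1,1\}$, with law $P$ and empirical measure $P_n$. Write $Ph=\int h\,dP$ and $\|h\|=(Ph^2)^{1/2}$. A decision function $f$ assigns the label $Sign(f(x))=1$ on $G_f=\{x:f(x)\ge0\}$ and the label $-1$ elsewhere.

Let $\mathcal F$ be a nonrandom class of measurable decision functions, which may depend on $n$. Let $J\ge0$ be a penalty, such as half the squared Euclidean or kernel norm. For a tuning parameter $C>0$, put $\lambda=1/(nC)$. The ψ-learning estimate $\hat f$ is any minimizer over $\mathcal F$ of

$$
\lambda J(f)+n^{-1}\sum_{i=1}^n\psi(Y_if(X_i)).\tag{1}
$$

### 2.2 Properties of ψ

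The loss $\psi$ agrees with $1-Sign$ outside an interval $(0,\tau]$, $\tau\le1$, on which it takes values in $[0,U]$. Because $U$ is only an upper bound, take $U\ge2$. Two conventions implicit in the proofs of STZW are kept: $\psi(1)=0$, and at a tie $f(x)=0$ the expression $Sign(yf(x))$ is read as $y\,Sign(f(x))$. Define

$$
\ell_f(x,y)=I\{y\ne Sign(f(x))\},\qquad q_f(x,y)=\psi(yf(x))/2 .
$$

The proof uses $\psi$ only through

$$
0\le \ell_f\le q_f\le U/2.\tag{2}
$$

## 3. LEARNING THEORY

Let $f^*(x)=P(Y=1\mid X=x)-1/2$, and let $\bar f=Sign(f^*)$ be the Bayes classifier. Departing from $\bar f$ at $x$ raises the conditional error probability by $2|f^*(x)|$. Hence the excess error is

$$
e(f)=P(\ell_f-\ell_{\bar f})=2E\big[|f^*(X)|\,I\{X\in G_f\Delta G_{f^*}\}\big]\in[0,1].\tag{3}
$$

Put $e_\psi(f)=P(q_f-q_{\bar f})$. Since $q_{\bar f}=\ell_{\bar f}$, (2) gives $e(f)\le e_\psi(f)$. STZW denote these quantities by $e(f,\bar f)$ and $e_\psi(f,\bar f)$.

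### 3.1 Theory

*Assumption A.* There are positive numbers $s_n\to0$ and functions $f_0\in\mathcal F$, possibly depending on $n$, with $e_\psi(f_0)\le s_n$.

*Assumption B.* For some $0<\alpha\le\infty$, $c_1>0$, and $0<\delta_0\le1$,
$$P(|f^*(X)|\le\delta)\le c_1\delta^\alpha\qquad(0\le\delta\le\delta_0).$$
When $\alpha=\infty$, the right side is $0$.

Set
$$J_0=\max(J(f_0),1),\qquad \theta=\frac{\alpha}{\alpha+1},\qquad \kappa=\max(c_1^{1-\theta},\delta_0^{-1})\ge1,$$
with $\theta=1$ when $\alpha=\infty$.

For a class $\mathcal G$ of sets, let $H(\varepsilon,\mathcal G)$ be the logarithm of the least number of brackets $G^l\subset G^u$, with $P(X\in G^u\setminus G^l)\le\varepsilon$, such that every $G\in\mathcal G$ satisfies $G^l\subset G\subset G^u$ for one of them. Fix $\rho\ge1$ and let

$$
\mathcal G(k)=\{G_f:f\in\mathcal F,\ J(f)\le kJ_0/\rho\}.
$$

The parameter $\rho$ lets one statement cover both the class used in the proof of STZW ($\rho=1$) and the class in their printed definition ($\rho=J_0$).

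*Assumption C.* There is an $\varepsilon_n>0$ such that, for every $k\ge2$,

$$
\int_{c_4L}^{(c_3L^\theta)^{1/2}}H^{1/2}(u^2/2,\mathcal G(k))\,du\le c_2n^{1/2}L,
\qquad L=\min\{\varepsilon_n^2+\lambda J_0(k/2-1),\,1\},\tag{4}
$$

where $c_2,c_3,c_4$ are positive constants satisfying

$$
c_3\ge2U\kappa,\qquad \rho\,(4c_2+c_4^2)\le2^{-6}.\tag{5}
$$

*Assumption D.* The loss $\psi$ is as in Section 2.2.

**Theorem 1.** *Let Assumptions A–D hold, put $\delta_n^2=\min(\max(\varepsilon_n^2,2s_n),1)$, and suppose that $Cn\ge2\delta_n^{-2}J_0$. There is a constant $c_5>0$, independent of $n$, such that*

$$
\Pr(e(\hat f)\ge t)\le3\exp\big(-c_5nt^{2-\theta}\big)\qquad\text{for all }t\ge\delta_n^2.\tag{6}
$$

*In particular,*

$$
\Pr(e(\hat f)\ge\delta_n^2)\le3.5\exp\Big(-c_5n(nC)^{-\frac{\alpha+2}{\alpha+1}}J_0^{\frac{\alpha+2}{\alpha+1}}\Big).\tag{7}
$$

*For every $n$ with $s_n\le1/2$, one may take $c_5=c_2^2/c_3$.*

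Inequality (7) is the conclusion of STZW's Theorem 1. Inequality (6) is stronger: it covers the whole tail, and its exponent does not deteriorate as $C$ grows. If $e(\hat f)$ is not measurable, both hold for outer probability.

**Corollary 1.** *If, in addition, $n\delta_n^{2(2-\theta)}$ is bounded away from $0$, then $Ee(\hat f)=O(\delta_n^2)$ and $e(\hat f)=O_p(\delta_n^2)$.*

This contains STZW's Corollary 1, which requires the smaller quantity $n(\lambda J_0)^{2-\theta}$ to be bounded away from $0$.

*Remark 1 (constants).* STZW state Assumption C for "some" constants and then supply values. Some restriction is necessary, as Section 3.2.2 shows. Their values $c_2=2^{-23/2}$ and $c_4=2^{-6}$ satisfy (5) for every $\rho\le9$. The value of $c_3$ derived in their Appendix is at least $2U\max(c_1^{1-\theta},1)$. That derivation applies Assumption B without restricting $\delta$, which corresponds to $\delta_0=1$, and in that case their $c_3$ also satisfies (5). The factor $\kappa$ makes the dependence on a general $\delta_0$ explicit.

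*Remark 2 (normalization).* STZW define $\mathcal G(k)$ by $J(f)\le k$, but their proof uses $\mathcal G(2^j)$ to bracket functions with $J(f)<2^jJ_0$. The statement their proof addresses is therefore the case $\rho=1$, which Theorem 1 gives with no restriction on $J_0$. For the printed definition, the position is as follows.

- If $\mathcal F$ is closed under positive scaling and $J$ is a squared seminorm, as for the full linear and kernel classes, then $\mathcal G(k)$ does not depend on $k$. The two definitions coincide.
- If $J_0$ is bounded, Theorem 1 applies with $\rho=J_0$.
- For general $\mathcal F$ and unbounded $J_0$, the printed statement is false for every choice of constants; see Section 3.2.1.

*Remark 3 (ties).* One may instead count a tie as half an error, so that $Sign(0)=0$ and $\psi(0)=1$. Suppose that $-f\in\mathcal F$ and $J(-f)=J(f)$ for all $f\in\mathcal F$. Then $\ell_f$ is the average of the error indicators of $G_f$ and $S\setminus G_{-f}$. In the Appendix, average the corresponding two chains, and replace the indicator of $D$ in Lemma A.2 by $|Sign(f)-Sign(f_0)|/2$. The entropy at most doubles, so the theorem holds with $\sqrt2c_2$ in place of $c_2$ in (5).

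It remains to place the proof among earlier ones. Fast rates under margin and bracketing conditions go back to Mammen and Tsybakov (1999), and there are two established routes to them.

The first combines slicing with a bracketing tail inequality. This is the route of STZW, whose theorem was extended to several classes by Liu and Shen (2006) and Shen and Wang (2007). General bracketing inequalities are usually proved with the adaptive truncation of Bass (1985) and Ossiander (1987). For classes of sets, one can instead apply Bernstein's inequality to each link and stop before the chain leaves the Gaussian range, in the tradition of Dudley (1978) and Alexander (1984). Either way, the non-Gaussian term has to be controlled along the chain.

The second route, represented by Massart and Nédélec (2006), applies Talagrand's concentration inequality to a weighted process. It needs a separate maximal inequality for the mean. Bousquet and Zhivotovskiy (2019, app. A) give a short alternative for Vapnik–Chervonenkis classes, with nearly optimal bounds, but it does not cover condition (4).

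Several ingredients of the present proof are borrowed. Nested brackets and the summation of their entropies are standard; van de Geer and Lederer (2013) form the same increasing lower brackets and then truncate the links. Lemma A.1 is a form of the one-sided Bernstein inequality, and its nonnegative case appears, with a better constant, in Maurer (2003). Lemma A.2 is the usual margin calculation, also made by STZW. Balázs, György, and Szepesvári (2016) also give the first link of a chain separate treatment to obtain fast rates. The step that I have not seen elsewhere is to use the *sign* of the remaining links, which removes their non-Gaussian term altogether.

### 3.2 Illustrative Examples

These examples justify Remarks 1 and 2 and play no part in the proof. In both, $X$ is uniform on $[0,1]$ and $Y=1$. Thus $\alpha=\infty$, and $e(f)$ is the length of $\{f<0\}$. Divide $[0,p)$ into $N$ equal cells $B_1,\dots,B_N$, and put

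$$
f_w=2+\sum_{l=1}^Nw_lI_{B_l},\qquad w\in\{4,-3\}^N .
$$

Let $f_0$ correspond to $w=(4,\dots,4)$, so that $e_\psi(f_0)=0$. Every $G_{f_w}$ lies in the single bracket $[p,1]\subset[0,1]$, of size $p$.

#### 3.2.1 The Normalization Cannot Be Omitted

Given any $c_2,c_3,c_4>0$, take $p=\min(c_4^2,1)/2$ and $N=2n$. Let $\mathcal F$ consist of the $f_w$, with $J(f_w)=\frac12\sum_l w_l^2\in[9n,16n]$, and the constant $-2$, with penalty $0$. Choose $C=16n^{1/2}$ and $\varepsilon_n^2=2s_n=2n^{-1/2}$. For $n\ge4$ this gives $\delta_n^2=2\lambda J_0=2n^{-1/2}$.

Define $\mathcal G(k)$ by $J(f)\le k$. For $1\le k<9n$, its entropy is $0$. For $k\ge9n$, we have $L=1$, and two brackets suffice whenever $u\ge c_4$, so the integral in (4) is at most $(c_3\log2)^{1/2}$. Thus (4) holds for all $k\ge1$ once $n$ is large.

A minimizer of (1) either is the constant $-2$ or has $w_l=-3$ on every cell without observations. At least half the cells are empty, so $e(\hat f)\ge p/2$ always. The left side of (7) is therefore eventually $1$, whereas the right side is $3.5\exp(-c_5n^{1/2})\to0$.

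#### 3.2.2 The Constants Cannot Be Arbitrary

Take $\mathcal F=\{f_w\}$, $J\equiv0$, $N=\lceil n^{1/2}\rceil$, $p=N/(4n)$, and $\varepsilon_n^2=2s_n=2\lambda=p/2$. For $k\ge1$, we have $L\ge3p/8$, and the integral in (4) is at most $(2pN\log2)^{1/2}$. Hence (4) holds with $c_2=7$ and any $c_3,c_4$.

By Markov's inequality, with probability at least $1/2$ no more than $N/2$ observations fall in $[0,p)$. On this event, the minimizer with $w_l=-3$ exactly on the empty cells has $e(\hat f)\ge p/2=\delta_n^2$. The right side of (7), however, is $3.5\exp(-c_5N/16)\to0$.

## 4. DISCUSSION

Two features make the proof short. Every link after the first is nonnegative, so its bound involves only its $L_2$ norm. The first link is bounded in terms of its own norm, so classifiers with different excess errors need not be separated. The only remaining division of $\mathcal F$ is by penalty, as in Assumption C itself.

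The proof compares $\hat f$ with $f_0$ alone. It therefore also covers any output of a nonconvex optimization routine whose cost (1) does not exceed that of $f_0$. The local entropy variant mentioned in STZW's Remark 4 is a separate statement and is not treated here.

## APPENDIX: PROOFS

Write $\nu(h)=Ph-P_nh$ and $q_0=q_{f_0}$.

**Lemma A.1.** *If $h\ge-b$ for some $b\ge0$, and $\|h\|<\infty$, then for every $z>0$,*
$$
\Pr\big(\nu(h)>2z\|h\|+bz^2\big)\le e^{-nz^2}.
$$

*Proof.* We may assume $\|h\|>0$. Let $\eta=(b+\|h\|/z)^{-1}$, so that $-\eta h\le1$. Since $e^v\le1+v+v^2$ for $v\le1$,
$$Pe^{-\eta h}\le\exp(-\eta Ph+\eta^2\|h\|^2).$$
By independence, $Ee^{n\eta\nu(h)}\le e^{n\eta^2\|h\|^2}$. Markov's inequality shows that $\nu(h)$ exceeds $\eta\|h\|^2+z^2/\eta$ with probability at most $e^{-nz^2}$. This threshold is at most $2z\|h\|+bz^2$. ∎

**Lemma A.2.** *If $e(f)\ge s_n$, then $\|\ell_f-q_0\|^2\le c_3e(f)^\theta$.*

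*Proof.* Put $r=e(f)$, $D=G_f\Delta G_{f_0}$, and $\delta=r^{1-\theta}/\kappa\le\delta_0$. By (3),
$$E\big[|f^*(X)|I_D(X)\big]\le\{e(f)+e(f_0)\}/2\le r.$$
Assumption B and the definition of $\kappa$ then give
$$
P|\ell_f-\ell_{f_0}|=P(X\in D)\le P(|f^*(X)|\le\delta)+r/\delta\le2\kappa r^\theta .
$$
By (2), $P|q_0-\ell_{f_0}|=e_\psi(f_0)-e(f_0)\le r\le\kappa r^\theta$, and $|\ell_f-q_0|\le U/2$. Therefore $\|\ell_f-q_0\|^2\le\frac32U\kappa r^\theta\le c_3r^\theta$. ∎

**Proof of Theorem 1.** Assume first that $s_n\le1/2$. Since $e\le1$, it suffices to consider $\delta_n^2\le t\le1$. Then
$$
s_n\le t/2,\qquad\lambda J_0\le t/2,\qquad\min(\varepsilon_n^2,1)\le t.
$$
Put $c_5=c_2^2/c_3$ and $\beta=c_5nt^{2-\theta}$, and define
$$
\mathcal F_i=\{f\in\mathcal F:e(f)\ge t,\ \lambda J(f)\le it\},\qquad i=1,2,\dots.
$$

*Step 1: Reduction.* Suppose that $e(\hat f)\ge t$, and choose $i\ge1$ with $(i-1)t\le\lambda J(\hat f)\le it$. By (1) and (2), $P_n(\ell_{\hat f}-q_0)\le\lambda\{J_0-J(\hat f)\}/2$. Also, $P(\ell_{\hat f}-q_0)\ge e(\hat f)-s_n$. Hence $\hat f\in\mathcal F_i$ and

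$$
\nu(\ell_{\hat f}-q_0)\ge e(\hat f)+\frac{it}2-\frac{5t}4\ge\frac{e(\hat f)+it}8.\tag{A.1}
$$

Steps 2 and 3 show that, for each fixed $i$, outside an event of probability at most $\sum_{j\ge1}e^{-ij\beta}$,

$$
\nu(\ell_f-q_0)<\frac{e(f)+it}8\qquad\text{for all }f\in\mathcal F_i.\tag{A.2}
$$

*Step 2: An increasing chain.* Take $k=\rho it/(\lambda J_0)\ge2$ in (4). Then $G_f\in\mathcal G(k)$ for all $f\in\mathcal F_i$, and $0<L\le\min(t+\rho it,1)$. Put
$$u_j=2^{-j}(c_3L^\theta)^{1/2},\qquad H_j=H(u_j^2/2,\mathcal G(k)).$$
By (5), $u_0\ge2c_4L$. Let $m$ be the last index with $u_m\ge2c_4L$, so that $u_m<4c_4L$. The integrand in (4) is at least $H_j^{1/2}$ on $[u_j/2,u_j]$, whence

$$
\sum_{j=0}^mu_j(H_j/n)^{1/2}\le2c_2L.\tag{A.3}
$$

For each level $j\le m$, fix $e^{H_j}$ brackets of size at most $u_j^2/2$ covering $\mathcal G(k)$, and assign to each $f\in\mathcal F_i$ one that contains $G_f$. Say that a bracket $(G^l,G^u)$ *certifies an error* at $(x,y)$ if either $y=-1$ and $x\in G^l$, or $y=1$ and $x\notin G^u$. Let $a_j(x,y)$ be the indicator that at least one of the brackets assigned to $f$ at levels $0,\dots,j$ certifies an error at $(x,y)$. Then

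$$
a_0\le a_1\le\dots\le a_m\le\ell_f,\qquad P(\ell_f-a_j)\le u_j^2/2.
$$

Define the links $h_0=a_0-q_0$ and $h_j=a_j-a_{j-1}$. They satisfy

$$
h_0\ge-U/2,\quad\|h_0\|\le u_0+\|\ell_f-q_0\|;\qquad
h_j\ge0,\quad\|h_j\|^2\le u_{j-1}^2/2=2u_j^2\quad(j\ge1).
$$

As $f$ ranges over $\mathcal F_i$, the link $h_j$ ranges over at most $e^{H_0+\dots+H_j}$ functions. Set

$$
z=(i\beta/n)^{1/2},\qquad z_j=\sum_{l=0}^j\big\{(H_l/n)^{1/2}+z\big\},
$$

so that $nz_j^2\ge H_0+\dots+H_j+(j+1)i\beta$. Apply Lemma A.1 with parameter $z_j$ to every possible $h_j$, using $b=U/2$ for $j=0$ and $b=0$ for $j\ge1$. The exceptional events have total probability at most $\sum_{j\ge0}e^{-(j+1)i\beta}$.

Now $\ell_f-q_0=\sum_{j=0}^mh_j+(\ell_f-a_m)$, and $\nu(\ell_f-a_m)\le P(\ell_f-a_m)\le8c_4^2L^2$. Outside the exceptional events, every $f\in\mathcal F_i$ therefore satisfies

$$
\nu(\ell_f-q_0)\le3\sum_{j=0}^mu_jz_j+2z_0\|\ell_f-q_0\|+\frac U2z_0^2+8c_4^2L^2.\tag{A.4}
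$$

*Step 3: Summation.* Let $M=\rho\{e(f)+it\}$. Each of $L$, $it$, and $e(f)$ is at most $M$. In particular, $u_0z=c_2(L^\theta\cdot it\cdot t^{1-\theta})^{1/2}\le c_2M$. Interchanging sums and using $\sum_{j\ge l}u_j\le2u_l$ and (A.3), we get

$$
\sum_{j=0}^mu_jz_j\le2\sum_{l=0}^mu_l\big\{(H_l/n)^{1/2}+z\big\}\le4c_2L+4u_0z\le8c_2M.
$$

The term $j=0$ of (A.3) gives $z_0\le2c_2L/u_0+z$. Since $L$ and $t$ are at most $\min(M,1)$,

$$
z_0^2\le\frac{c_2^2}{c_3}\Big\{2(L\cdot L^{1-\theta})^{1/2}+(it\cdot t^{1-\theta})^{1/2}\Big\}^2\le\frac{9c_2^2}{c_3}\,M\min(M,1)^{1-\theta}.
$$

Hence $2z_0\|\ell_f-q_0\|\le6c_2M$ by Lemma A.2, and $Uz_0^2/2\le c_2M$ by (5). Substituting in (A.4), and using $L^2\le M$ and (5), yields

$$
\nu(\ell_f-q_0)\le(31c_2+8c_4^2)M<8(4c_2+c_4^2)M\le\frac{e(f)+it}{8}.
$$

This is (A.2).

*Conclusion.* Inequalities (A.1) and (A.2) are incompatible. Summing over $i$ and using $ij\ge i+j-1$,

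$$
\Pr(e(\hat f)\ge t)\le\sum_{i,j\ge1}e^{-ij\beta}\le\frac{e^{-\beta}}{(1-e^{-\beta})^2}.
$$

This proves (6) when $e^{-\beta}\le1/3$, and otherwise (6) is trivial.

Only finitely many $n$, say $n\le n_0$, can have $s_n>1/2$. Replacing $c_5$ by $\min(c_5,1/n_0)$ makes (6) trivial for them, since $3/e>1$. Finally, (7) follows from (6) at $t=\delta_n^2$, because $\delta_n^2\ge J_0/(nC)$ and $2-\theta=(\alpha+2)/(\alpha+1)$. ∎

**Proof of Corollary 1.** Suppose that $n\delta_n^{2(2-\theta)}\ge\gamma>0$. By (6), $\Pr(e(\hat f)\ge v\delta_n^2)\le3e^{-c_5\gamma v}$ for $v\ge1$. Integration gives $Ee(\hat f)\le\{1+3/(c_5\gamma)\}\delta_n^2$, and both claims follow. ∎
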